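# Isolated efficient solutions in knapsack problems with binary weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knapsack Problem, Binary Weights, Multicriteria Optimization, Connectedness, Lower Bounds

## Abstract

Gorski, Paquete and Pedrosa showed that exchanges of two items connect the efficient set of the unconstrained problem with one profit criterion and two binary weight criteria. We prove that for $m$ binary weight criteria the exchange size needed in the worst case is $m^{\Theta(m)}$. More precisely, it lies between $m^{m/4}2^{-O(m)}$ and $m^{m/2}2^{O(m)}$. If each item has at most $t$ non-zero weights, where $3\le t\le m$, it is $t^{\Theta(m)}$, and hence exponential already for $t=3$. The lower bounds come from instances in which one efficient solution is far from all others. With $n$ items, $O(\log n/\log\log n)$ binary criteria suffice to make this distance $n^{1-o(1)}$, and this number of criteria is optimal up to a constant factor.

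## 1 Introduction

A common way to solve a multicriteria combinatorial problem is to move from one efficient solution to the next by exchanging a few items. Such a method is exact only if these moves connect the efficient set, or at least a subset that represents every non-dominated vector. For elementary moves, connectedness fails in many classical problems [4, 5], and the size of the moves that restore it has been studied experimentally [13].

Several positive results are known when all criteria but one have binary coefficients. Gorski, Paquete and Pedrosa [7] maximize a profit and minimize two binary weights over all subsets of a set of items, and they prove connectedness under 2-exchanges. Connectedness also holds for bases of a matroid with one binary criterion [6], and for bases of a uniform matroid with two (Seipp [12], as reported in [6]). An example in [7] shows that the greedy rule used there breaks down for three weights. It leaves open whether moderately larger exchanges, say of size polynomial in $m$, connect the efficient set for $m$ binary weights.

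We show that they do not. Let $\kappa(m,t)$ be the exchange size needed in the worst case for $m$ binary weight criteria, when each item has at most $t$ non-zero weights. Our main result is that, for an absolute constant $c>0$ and all $3\le t\le m$,

$$\max\left\{(ct)^{m/4},\ 2^{m/24-4}\right\}\ \le\ \kappa(m,t)\ \le\ (m+1)(4t)^{m/2}.$$

This determines $\log\kappa(m,t)$ up to a constant factor for large $m$. The lower bound also applies to every set of efficient solutions that represents all non-dominated vectors. We know of no published lower bound of this kind for binary weights.

The closest quantitative results concern the sensitivity of integer programs. Our upper bound adapts the standard arguments of Graver [9] and Cook *et al.* [3]. Berndt, Jansen and Lassota [2] show that optimal solutions for adjacent right-hand sides can be exponentially far apart, and the matrices of Håstad [10] and Alon and Vũ [1] give distances $m^{\Theta(m)}$ with 0/1 coefficients.

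Large sensitivity does not imply disconnectedness, because two distant solutions may be joined by small steps through other right-hand sides. For a non-singular matrix, for instance, every solution is optimal for its own right-hand side, so unit steps connect them all. Our main contribution is a construction that rules out all detours. It couples two ill-conditioned matrices so that any small change on one side permits a large improving change on the other.

Section 2 fixes the notation and reduces the lower bound to a question on sums of vectors. Sections 3 and 4 contain the upper and the lower bound. Section 5 treats the local dominance test of [7], and Section 6 lists what remains open.

## 2 Notation and Reduction

Let $N$ be a set of $n\geq 1$ items. Item $s$ has a positive integer profit $p(s)$ and a weight vector $w(s)=(w^1(s),\dots,w^m(s))\in\{0,1\}^m$. A *knapsack* is a subset $S\subseteq N$, and $p(S)$ and $w(S)$ are the sums over its items. Vectors are compared componentwise, $e_j$ is the $j$th unit vector, and logarithms are to base 2. We keep the problem names of [7].

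**Definition 2.1 (The problems)** *Problem ($m$-MP) is to maximize $p(S)$ and minimize $w^1(S),\dots,w^m(S)$ over all $S\subseteq N$. Problems ($m$-KP$_\le$) and ($m$-KP$_=$) are to maximize $p(S)$ when $w(S)$ is at most, respectively equal to, a given capacity vector.*

A knapsack $S'$ *dominates* $S$ if $p(S')\ge p(S)$, $w(S')\le w(S)$ and the two criteria vectors differ. A knapsack is *efficient* if no knapsack dominates it. Items of weight zero belong to every efficient knapsack, so we assume that there are none. Then both $\emptyset$ and $N$ are efficient. An instance is *$t$-sparse* if each $w(s)$ has at most $t$ ones.

**Definition 2.2 (Exchange size)** *Let $\delta(S,S')=\max\{|S\setminus S'|,|S'\setminus S|\}$. Two knapsacks are $k$-exchange neighbors if $\delta(S,S')\le k$. We write $\kappa(m,t)$ for the least positive integer $k$ such that this relation connects the efficient set of every $t$-sparse instance of ($m$-MP).*

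This is the neighborhood of [7, Definition 4.21], and [7, Theorem 4.22] states that $\kappa(2,2)\le2$. The function $\kappa$ is non-decreasing in $t$. It is also non-decreasing in $m$, since we may append criteria that are identically zero.

We call an efficient knapsack $S^\star$ *$k$-isolated* if no other knapsack has the same weight vector and $\delta(S^\star,S)\ge k$ for every other efficient knapsack $S$. If such a knapsack exists, then exchanges of size less than $k$ connect neither the efficient set nor any subset of it that represents all non-dominated vectors.

We describe an instance by the changes that can be made to $S^\star$. A *system* is a finite set of *types*. Each type $\tau$ has a non-zero vector $v(\tau)\in\{0,1\}^m\cup\{0,-1\}^m$ and a positive integer *supply* $u_\tau$. The $m$ coordinates are called *rows*. A *selection* is an integer vector $x$ with $0\le x\le u$, and we put $v(x)=\sum_\tau x_\tau v(\tau)$ and $|x|=\sum_\tau x_\tau$.

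**Lemma 2.3** *Suppose that a system has the following two properties.*

*(A) The only selection with $v(x)=0$ is $x=0$.*

*(B) For every selection $x\ne0$ with all entries less than $k$, there is a selection $y$ with $v(y)=v(x)$ and $|y|>|x|$.*

*Then there is an instance of ($m$-MP) with $n=|u|$ items that has a $k$-isolated knapsack. Its weight vectors are the vectors $v(\tau)$ up to sign.*

*Proof.* For each type $\tau$ create $u_\tau$ items, whose weight is the non-negative one of $\pm v(\tau)$. Let $S^\star$ consist of the items of all types with $v(\tau)\le0$. Define the positive profits

$$p(s)=(n+1)\sum_{j=1}^m w^j(s)+\begin{cases}1,&s\notin S^\star,\\-1,&s\in S^\star.\end{cases}\tag{1}$$

To a knapsack $S$ assign the selection $x$ that counts the items of the symmetric difference $S\triangle S^\star$ by type. Every selection arises in this way, and

$$w(S)-w(S^\star)=v(x),\qquad p(S)-p(S^\star)=(n+1)\sum_{j=1}^m v(x)_j+|x|.\tag{2}$$

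If $S\ne S^\star$, then $v(x)\neq0$ by (A). If also $w(S)\le w(S^\star)$, then (2) gives $p(S)-p(S^\star)\le-(n+1)+n<0$. Hence $S^\star$ is efficient and is the only knapsack with its weight vector.

If $0<\delta(S,S^\star)<k$, then (B) applies to $x$. By (2), a knapsack with selection $y$ has the same weight as $S$ and a larger profit. So $S$ is not efficient. □

## 3 An upper bound for Problem ($m$-MP)

A non-empty list of vectors is a *minimal zero sum* if it sums to zero and no proper non-empty sublist does. Put $G(m,t)=(m+1)(4t)^{m/2}$. The next lemma is a standard estimate for Graver bases [3, 9], which we prove for completeness.

**Lemma 3.1** *A minimal zero sum of non-zero vectors from $\{0,1\}^m\cup\{0,-1\}^m$, each with at most $t$ non-zero entries, has length at most $G(m,t)$. For $t=2$ its length is at most $2m+1$.*

*Proof.* If the list contains two opposite vectors, its length is 2. Otherwise it contains fewer than $2^m$ distinct vectors. Let these be the columns of a matrix $A$, and let $x$ be the vector of their multiplicities.

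By Cramer's rule and Hadamard's inequality, each extreme ray of the cone $\{y\ge0:Ay=0\}$ has an integer generator with at most $m+1$ non-zero entries, each at most $t^{m/2}$. By Carathéodory's theorem, $x$ is a non-negative combination of fewer than $2^m$ such generators. No coefficient exceeds 1, since its generator would then define a proper sublist with sum zero. Thus $|x|\le2^m(m+1)t^{m/2}$.

Now let $t=2$. In each row, pair the entries $+1$ with the entries $-1$. The pairs link the vectors into paths and cycles, each of which sums to zero, so there is just one path or cycle. Order the vectors along it. Every proper non-empty partial sum then has the form $a\pm e_j$ for one fixed vector $a$. By minimality these partial sums are distinct, so there are at most $2m$ of them. □

**Theorem 3.2** *We have $\kappa(m,t)\le G(m,t)$ and $\kappa(m,2)\le2m$.*

*Proof.* Let $S\neq\emptyset$ be efficient. Choose $j$ with $w^j(S)>0$ and put $\bar c=w(S)-e_j$. Problem ($m$-KP$_\le$) with capacity $\bar c$ has an optimal knapsack that is efficient, for example an optimal one of least total weight. Among all efficient optimal knapsacks choose $S'$ with $|S\triangle S'|$ minimal.

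Form a list consisting of

- the vectors $w(s)$ for $s\in S'\setminus S$ and $-w(s)$ for $s\in S\setminus S'$,
- unit vectors that sum to the slack $\bar c-w(S')$, and
- one further, marked copy of $e_j$.

The list sums to zero. Suppose that it is not minimal. Passing to the complement if necessary, we find a non-empty sublist with sum zero that avoids the marked vector. Let $I\subseteq S'\setminus S$ and $O\subseteq S\setminus S'$ be its items. Then $I\cup O\ne\emptyset$ and

$$0\le w(O)-w(I)\le\bar c-w(S').$$

The knapsack $S''=(S'\setminus I)\cup O$ respects the capacity $\bar c$, so $p(O)\le p(I)$. The knapsack $(S\setminus O)\cup I$ does not dominate $S$, which forces $p(O)=p(I)$ and $w(O)=w(I)$. Hence $S''$ has the same criteria vector as $S'$ and is closer to $S$, a contradiction.

Lemma 3.1 now gives $|S\triangle S'|\le G(m,t)$, and $|S\triangle S'|\le2m$ for $t=2$. The total weight of $S'$ is smaller than that of $S$, so repeating this step connects $S$ to $\emptyset$. □

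## 4 A lower bound for Problem ($m$-MP)

We first construct matrices that turn a unit change of the right-hand side into a large integral change of the solution. We then combine two copies of such a matrix into a system with properties (A) and (B).

### 4.1 Amplifiers

**Definition 4.1 (Amplifier)** *An amplifier of order $d$ is a non-singular matrix $B\in\{0,1\}^{d\times d}$ for which the solution $\gamma$ of $B\gamma=-e_1$ is integral. Its gain is $\Gamma=\max_j|\gamma_j|$. A cover is a set $H$ of rows, including the first, such that every column has a one in some row of $H$.*

Ill-conditioned 0/1 matrices were studied by Graham and Sloane [8]. For the sparse case, a triangular Toeplitz matrix is enough.

**Lemma 4.2** *For every $d\geq 1$ there is an amplifier of order $d$ with at most three ones per column and gain at least $2^{\lfloor(d-1)/3\rfloor}$.*

*Proof.* Let $B_{ij}=1$ exactly when $i-j\in\{0,1,3\}$, so that $\det B=1$. Put $a_i=(-1)^i\gamma_i$, and $a_i=0$ for $i\le0$. Then $a_1=1$ and $a_i=a_{i-1}+a_{i-3}$ for $i\ge2$. The sequence is non-decreasing, and so $a_i\ge2a_{i-3}$. □

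The growth rate in the next lemma, and the idea of amplifying along a sequence of subsets, are due to Håstad [10] and Alon and Vũ [1]. We give a variant that makes the integrality of $\gamma$ and a small cover explicit. It uses subset inclusion, in the spirit of Lindström's detecting matrices [11].

**Lemma 4.3** *For every $d\ge32$ there is an amplifier of order $d$ that has a row of ones and gain at least $(d/2^{12})^{d/2}$.*

*Proof.* Index rows and columns by $0,\dots,d-1$, and identify each number with the set of positions of the ones in its binary expansion. Let $Z$ be the matrix whose row $Z_\alpha$ has entry 1 in column $\xi$ if $\alpha\subseteq\xi$, and 0 otherwise. It is triangular with unit diagonal, and $Z_0$ is a row of ones.

Let $31=\alpha_0<\alpha_1<\dots<\alpha_T$ be the indices with at least five elements. Any two consecutive ones intersect. This is clear if they have the same leading position. Otherwise $\alpha_{s-1}=2^j-1$, where $j$ is the leading position of $\alpha_s$, and then $\alpha_{s-1}$ contains all other elements of $\alpha_s$.

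For $s\ge1$ choose $i_s\in\alpha_{s-1}\cap\alpha_s$ and put $\rho_s=\alpha_{s-1}\setminus\{i_s\}$. Define the row vector

$$\varphi_s=\sum_{\emptyset\ne\beta\subseteq\rho_s}(-2)^{|\beta|-1}\left(Z_\beta-Z_{\beta\cup\{i_s\}}\right).\tag{3}$$

Its entry in column $\xi$ is 0 if $i_s\in\xi$. Otherwise, by the binomial theorem, it is $(1-(-1)^{|\xi\cap\rho_s|})/2\in\{0,1\}$. The row $Z_{\alpha_s}$ vanishes on columns that do not contain $i_s$, so $Z_{\alpha_s}+\varphi_s$ is a 0/1 vector.

Let $B$ arise from $Z$ by adding $\varphi_s$ to row $\alpha_s$ for $s=1,\dots,T$. All row indices in (3) are subsets of $\alpha_{s-1}$. Hence $B=CZ$ for a lower triangular integer matrix $C$ with unit diagonal, and $\det B=1$. In row $\alpha_s$ of $C$, the entry in column $\alpha_{s-1}$ has absolute value $2^{|\alpha_{s-1}|-2}$, and no entry has a larger one.

Let $B\gamma=-e_{\alpha_0}$ and $y=Z\gamma$. Then $\gamma$ is integral and $Cy=-e_{\alpha_0}$. Thus $y_{\alpha_0}=-1$, and $y_\beta=0$ whenever $|\beta|\le4$. We claim that

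$$|y_{\alpha_s}|\ \ge\ 2^{|\alpha_{s-1}|-3}\,|y_{\alpha_{s-1}}|\ \ge\ 4\,|y_{\alpha_{s-1}}|\qquad(s=1,\dots,T).$$

Indeed, by induction $\sum_{r<s-1}|y_{\alpha_r}|\le\frac13|y_{\alpha_{s-1}}|$. The equation in row $\alpha_s$ therefore gives $|y_{\alpha_s}|\ge\frac23\cdot2^{|\alpha_{s-1}|-2}|y_{\alpha_{s-1}}|$, which proves the claim.

Position $i$ belongs to at least $(d-2^i)/2$ of the indices. Summing over $0\le i<\lfloor\log d\rfloor$ yields $\sum_{\alpha<d}|\alpha|\ge\frac d2\log d-d$. Since $|\alpha_T|\le\log d$, we obtain

$$\log|y_{\alpha_T}|\ \ge\ \sum_{s<T}(|\alpha_s|-3)\ \ge\ \sum_{\alpha<d}(|\alpha|-4)-\log d\ \ge\ \frac d2\log d-5d-\log d.$$

Finally, $\max_\xi|\gamma_\xi|\ge|y_{\alpha_T}|/d$ and $2\log d\le d$. Moving row $\alpha_0$ to the top gives an amplifier with $\log\Gamma\ge\frac d2\log d-6d$. □

**Lemma 4.4** *For $q\ge1$ and $d\ge32$ there is an amplifier of order $qd$ with at most $d+1$ ones per column, a cover of size $q+1$, and gain at least $(d/2^{12})^{qd/2}$.*

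*Proof.* Take $B$ and $\gamma$ from Lemma 4.3, and let $|\gamma_j|=\Gamma$. Place $q$ copies of $B$ along the diagonal. For $r<q$, put an additional one where column $j$ of copy $r$ meets the first row of copy $r+1$. The resulting matrix is block triangular, and its solution vector equals $\gamma_j^{\,r-1}\gamma$ on copy $r$. So its gain is $\Gamma^q$. The first row and the $q$ copies of the row of ones form a cover. □

### 4.2 An Isolated Efficient Knapsack

Fix an amplifier $B$ of order $d$ with gain $\Gamma\ge2$ and a cover $H$. Put $k=\lfloor\Gamma/2\rfloor$. Let $\varepsilon_j=1$ if $\gamma_j\ge0$, and $\varepsilon_j=-1$ otherwise.

The system has two symmetric *sides* and a *lock*. The supplies allow each side to use its amplifier once. A small change on one side enables the amplifier of the other, and the lock prevents the two sides from enabling each other.

**Rows.** There is one common row $\ell$. In addition, each side has its own copy of the following rows.

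- Rows $b_1,\dots,b_d$ and $f,g,h$. The rows $g$, $h$ and $b_i$ with $i\in H$ are called *handles*.
- A *shadow* row $a'$ for each handle $a$. The ordered pairs $(a,a')$ and $(a',a)$ are the *switches* of this side.
- A row $r_\pi$ for each switch $\pi=(\pi_1,\pi_2)$ of the opposite side.

A side has $d+3+3(|H|+2)$ rows, so $m=2d+6|H|+19$. We use the name of a row also for its unit vector. A superscript $(1)$ or $(2)$ indicates the side where necessary.

**Types.** Each side has the *basic types* of Table 1. There, $\pi$ ranges over the switches of the opposite side. All rows in the table other than $\pi_1$, $\pi_2$ and $\ell$ belong to the side itself.

| Type | Vector | Assigned handle |
|---|---|---|
| $A_j$ for $1\le j\le d$ | $\varepsilon_j\sum_iB_{ij}\,b_i$ | one $b_i$ with $i\in H$ and $B_{ij}=1$ |
| $P_\pi$ | $b_1+r_\pi+\pi_1$ | $b_1$ |
| $M_\pi$ | $-(g+r_\pi+\pi_2)$ | $g$ |
| $Q$ | $g+\ell$ | $g$ |
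| $F$ | $b_1+f$ | $b_1$ |
| $D$ | $b_1+h$ | $b_1$ |
| $E$ | $-(h+f)$ | $h$ |

Table 1: *The basic types of one side.*

Every basic type $\tau$ has a *twin* $\tau'$ on the same side. Its vector is obtained from $v(\tau)$ by moving the entry in the assigned handle $a$ to the shadow $a'$. We call $\tau$ and $\tau'$ *partners*. Finally, there are two lock types $L$ and $\bar L$, with

$$v(L)=-\ell,\qquad v(\bar L)=-\left(\ell+f^{(1)}+f^{(2)}\right).$$

**Supplies.** Each basic type has supply $\Gamma+k-1$. Each twin and the type $\bar L$ have supply $k$. The type $L$ has supply 1.

**Lemma 4.5** *The system has property (A).*

*Proof.* Let $x$ be a selection with $v(x)=0$. For a basic type $\tau$ put $X_\tau=x_\tau+x_{\tau'}$. The supplies give

$$X_\tau\le\Gamma+2k-1<2\Gamma.\tag{4}$$

Row $r_\pi$ gives $X_{P_\pi}=X_{M_\pi}$. The total contribution of one side to the rows of the opposite side is therefore $\sum_\pi X_{P_\pi}(\pi_1-\pi_2)$.

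Now add the equation of each shadow row to that of its handle. In the resulting equations these contributions cancel, and partners have equal coefficients. For each side put

$$z=X_F+X_D+\sum_\pi X_{P_\pi}.$$

The equations for its rows $b_1,\dots,b_d$ become $B\,(\varepsilon_jX_{A_j})_{j=1}^d=-ze_1$. Hence $X_{A_j}=z|\gamma_j|$ for all $j$, and (4) implies $z\in\{0,1\}$. The equations for its rows $g$, $h$ and $f$ become

$$X_Q=\sum_\pi X_{P_\pi},\qquad X_D=X_E,\qquad X_F-X_E=x_{\bar L}.\tag{5}$$

The common row gives

$$X_Q^{(1)}+X_Q^{(2)}=x_L+x_{\bar L}.\tag{6}$$

Suppose that $x_{\bar L}\ge1$. Then $X_F\ge1$ on both sides. Since $z\le1$, it follows that $X_Q=0$ on both sides, contrary to (6). Thus $x_{\bar L}=0$.

By (5) we now have $X_F=X_E=X_D$ on each side, and $z\le1$ forces this value to be zero. So $z=X_Q$, and (6) gives

$$z^{(1)}+z^{(2)}=x_L\le1.$$

On a side with $z=0$, the equations above show that $x$ vanishes on all types. By symmetry we may assume $z^{(1)}=0$. If $z^{(2)}=1$, then side 2 contributes exactly one vector $\pi_1-\pi_2\ne0$ to the rows of side 1. No other selected type has an entry in these rows, which contradicts $v(x)=0$. Hence $z^{(2)}=0$ and $x_L=0$, so $x=0$. □

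**Lemma 4.6** *The system has property (B).*

*Proof.* We identify a type with its unit selection. For each side let $R=\sum_j|\gamma_j|A_j$, so that $v(R)=-b_1$, and define the *runs*

$$R_+=R+F,\qquad R_-=R+D+E,\qquad R_\pi=R+P_\pi+M_\pi+Q.$$

Table 1 gives

$$v(R_+)=f,\qquad v(R_-)=-f,\qquad v(R_\pi)=\ell+\pi_1-\pi_2.\tag{7}$$

A run uses only basic types of its own side, each at most $\Gamma$ times. Let $x\ne0$ be a selection with all entries less than $k$. There are three cases.

(1.) If $x_L=1$, put $y=x-L+\bar L+R_+^{(1)}+R_+^{(2)}$.

(2.) If $x_L=0$ and $x_{\bar L}\ge1$, put $y=x-\bar L+L+R_-^{(1)}+R_-^{(2)}$.

(3.) If $x_L=x_{\bar L}=0$, then $x_\tau\ge1$ for some basic type or twin $\tau$. Let $\sigma$ be its partner. We have $v(\tau)-v(\sigma)=\pi_1-\pi_2$ for a switch $\pi$ of the side of $\tau$. Take the run $R_\pi$ of the opposite side and put $y=x-\tau+\sigma+L+R_\pi$.

In each case $y\ge0$ and $|y|>|x|$, and (7) shows that $v(y)=v(x)$. The entry of a basic type grows by at most $\Gamma$, and that of a twin or of $\bar L$ by at most 1. The type $L$ is added only if $x_L=0$. Hence $y$ respects the supplies. □

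**Theorem 4.7** *Let $t\ge3$, and let an amplifier of order $d$ have at most $t$ ones per column, gain $\Gamma\ge2$ and a cover $H$. Then, for $m=2d+6|H|+19$, there is a $t$-sparse instance of ($m$-MP) with a $\lfloor\Gamma/2\rfloor$-isolated knapsack. The number $n$ of items satisfies $\Gamma\le n\le3m\Gamma$, and all profits are at most $t(n+1)+1$.*

*Proof.* Every vector of the system lies in $\{0,1\}^m\cup\{0,-1\}^m$ and has at most $t$ non-zero entries. By Lemmas 4.5 and 4.6 we can apply Lemma 2.3, and (1) bounds the profits. Each side has $d+4|H|+12$ basic types, so

$$n=2(d+4|H|+12)(\Gamma+2k-1)+k+1.$$

This lies between $\Gamma$ and $(4d+16|H|+49)\Gamma\le3m\Gamma$. □

**Example 4.8** For $d=7$, the amplifier of Lemma 4.2 has $\gamma=(-1,1,-1,2,-3,4,-6)$ and the cover $\{1,3,5,7\}$. It yields a 3-sparse instance with 57 weight criteria and 774 items whose efficient set is not connected by 2-exchanges.

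### 4.3 Connectedness

We can now prove the main result.

**Theorem 4.9** *There is an absolute constant $c>0$ such that, for all $3\le t\le m$,*

$$\max\left\{(ct)^{m/4},\ 2^{m/24-4}\right\}\ \le\ \kappa(m,t)\ \le\ (m+1)(4t)^{m/2}.$$

*In particular, $\kappa(m,t)=t^{\Theta(m)}$ as $m\to\infty$, uniformly for $3\le t\le m$.*

*Proof.* The upper bound is Theorem 3.2. By Theorem 4.7 and monotonicity, we have $\kappa(m,t)\ge\Gamma/3$ for every amplifier with at most $t$ ones per column whose order and cover require at most $m$ rows. For $\Gamma=1$ this inequality is trivial.

For $m\ge27$, use Lemma 4.2 with $d=\lfloor(m-19)/8\rfloor$, and let $H$ consist of all rows. This gives

$$\kappa(m,t)\ \ge\ \tfrac13\,2^{\lfloor(m-27)/24\rfloor}\ \ge\ 2^{m/24-4}.$$

For $m<27$ the right-hand side is less than 1.

The bound $(ct)^{m/4}$ is trivial for $t<128$ if $c\le1/128$. For $128\le t\le m$ put

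$$\mu=\left\lfloor\frac{m-25}2\right\rfloor,\qquad q=\left\lceil\frac\mu t\right\rceil,\qquad d=\left\lfloor\frac\mu q\right\rfloor-3.$$

We have $t\ge\mu/q\ge\min\{\mu,t/2\}\ge t/3$, and therefore $32\le t/4\le d\le t-3$. The amplifier of Lemma 4.4 thus has at most $t$ ones per column. It requires

$$2qd+6(q+1)+19=2q(d+3)+25\le m$$

rows. Since $q\le2m/t$, we also have $m/2\ge qd\ge\mu-4q\ge m/2-13-8m/t$. Its gain satisfies

$$\log\Gamma\ \ge\ \frac{qd}2(\log t-14)\ \ge\ \frac m4\log t-O(m),$$

with an absolute implied constant. This proves the bound for a sufficiently small $c$.

For the last assertion, note that $(ct)^{m/4}\ge t^{m/8}$ if $t\ge c^{-2}$, and use the bound $2^{m/24-4}$ for smaller $t$. □

Since $\kappa(m,2)\le2m$, exponential growth begins exactly at three non-zero weights per item. In terms of the number of items, the bounds read as follows.

**Corollary 4.10**

1. *For infinitely many $n$ there is an instance with $n$ items and $m\le(4+o(1))\log n/\log\log n$ weight criteria that has a $k$-isolated knapsack with $k\ge n/(9m)$.*
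2. *The same holds for 3-sparse instances with $m=O(\log n)$.*
3. *For fixed $0<\epsilon<2$ and $m\le(2-\epsilon)\log n/\log\log n$, exchanges of size $n^{1-\epsilon/2+o(1)}$ connect the efficient set of every instance with $n$ items.*

*Proof.* In Theorem 4.7 we have $k\ge\Gamma/3\ge n/(9m)$ and $n\ge\Gamma$. Lemma 4.3 provides a cover of size 2, so $m=2d+31$ and $\log n\ge(\frac14-o(1))\,m\log m$ as $d\to\infty$. This proves (1.). Lemma 4.2 gives $\log n=\Omega(m)$ and proves (2.). Part (3.) follows from Theorem 3.2, since $\log G(m,m)=\frac m2\log m+O(m)$. □

## 5 Bounds for the filtering step

For $m=2$, a dominated optimal knapsack of ($m$-KP$_=$) is always dominated from an adjacent capacity vector [7, Section 4.3]. This is why the algorithm of [7] needs no final filtering of dominated solutions.

For general $m$, let $\theta(m)$ be the least number with the following property: in every instance, each dominated optimal knapsack $S$ of ($m$-KP$_=$) is dominated by some $S'$ with $\|w(S)-w(S')\|_1\le\theta(m)$. This quantity is much easier to estimate than $\kappa$, because one amplifier suffices.

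**Theorem 5.1** *For $m\ge33$,*

$$\left(\frac{m-1}{2^{12}}\right)^{(m-1)/2}\le\ \theta(m)\ \le\ (m+1)(4m)^{m/2}.$$

*Hence $\theta(m)=m^{(1/2+o(1))m}$.*

*Proof.* Let $S'$ dominate $S$. List the vectors $w(s)$ for $s\in S'\setminus S$, the vectors $-w(s)$ for $s\in S\setminus S'$, and unit vectors that sum to $w(S)-w(S')$. Split this list into minimal zero sums. Each part describes an exchange in $S$ that increases no weight. By Lemma 3.1, it lowers the total weight by at most $G(m,m)$.

The profit changes of these exchanges have a non-negative sum. Either one of them is positive, or all are zero and one of the exchanges lowers a weight. In both cases a single exchange gives a dominating knapsack, which proves the upper bound.

For the lower bound take the amplifier of Lemma 4.3 with $d=m-1$. On the first $d$ rows, use the types $A_j$ of Table 1 with $\gamma_j\ne0$ and supplies $|\gamma_j|$, together with one type that has vector $b_1$ and supply 1. The only selections that vanish on these rows are $0$ and $u$. Choose $j$ with $|\gamma_j|=\Gamma$. After negating all vectors if necessary, we have $v(A_j)\le0$. In row $m$, give $A_j$ the entry $-1$ and every other type the entry 0.

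Define the items and $S^\star$ as in Lemma 2.3, but let the sum in (1) run over the first $d$ rows only. By the argument given there, a knapsack that dominates $S^\star$ agrees with it in the first $d$ weights. The only candidate is $N\setminus S^\star$. Its profit is larger by $n$ and its last weight is smaller by $\Gamma$. So $S^\star$ is the only knapsack with its weight vector, and it is dominated, but only from distance $\Gamma$. □

## 6 Discussion and conclusions

The connectedness theorem of [7] extends to every fixed number of binary weight criteria, with an exchange size that does not depend on the number of items. However, this size is $m^{\Theta(m)}$ in the worst case, and $2^{\Theta(m)}$ for three non-zero weights per item. The obstruction needs only polynomially bounded profits. It applies to every method that starts from the empty knapsack and moves between efficient knapsacks by exchanges of bounded size. It does not apply to methods that also keep dominated knapsacks.

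We have not determined the constant in the exponent. Our bounds place $\log\kappa(m,m)/(m\log m)$ between $\frac14-o(1)$ and $\frac12+o(1)$. The factor of two arises because the construction divides the criteria between two amplifiers, and we do not know whether this can be avoided. We have also not tried to minimize the number of criteria in Example 4.8.
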